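\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}
\title[$p$-Adic DBNs of Nearly Minimal Depth]{$p$-Adic Deep Belief Networks of Nearly Minimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $p$-adic deep belief network is a convolutional Boltzmann machine whose units sit on the leaves of a $p$-ary tree. The universal approximation theorem of Z\'{u}\~{n}iga-Galindo adds one level to the tree for each of the $k$ points in the support of the target distribution. We show that logarithmically many levels suffice. For inputs with $n=p^{l}$ bits, every distribution on $k$ points is approximated arbitrarily well at depth $(1+o(1))\log_{p}k+O(l)$, and for every set of $k$ points the depth $\max\{l,\log_{p}k-O(1)\}$ is necessary. For unrestricted supports and large $n$, we determine the minimal depth to within one level and represent all strictly positive distributions exactly. For $p=2$ this depth is $n$ or $n+1$, in place of $l+2^{n}$. All the hidden units of our networks use cyclic shifts of a single weight vector.
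\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In \cite{ZG}, Z\'{u}\~{n}iga-Galindo introduced a family of hierarchical Boltzmann machines by discretizing statistical field theories on the $p$-adic unit ball $\Z_{p}$; see also \cite{ZG2}, \cite{ZHZ}. These machines are called $p$-adic deep belief networks (DBNs). The visible and hidden units of a network of depth $L$ are indexed by the group $G_{L}=\Z_{p}/p^{L}\Z_{p}$, which is the set of leaves of a rooted tree, and they interact through a convolution on $G_{L}$. The network has $3p^{L}$ parameters, so each new level multiplies its size by $p$. This article studies how many levels are needed to approximate a given distribution.

An input is a binary function on $G_{l}$, that is, a string of $n=p^{l}$ bits. Following \cite[Section 4.1]{ZG}, it is presented to a deeper network by copying each bit to all the leaves descending from its vertex. The main approximation result there, \cite[Theorem 2]{ZG}, states that a distribution supported on $k$ inputs can be approximated arbitrarily well, in the Kullback--Leibler (KL) divergence, at depth $l+k$. For a general distribution this depth is $l+2^{n}$.

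Given a set $S$ of $k\geq3$ inputs, let $L(S)$ be the least depth at which every distribution supported in $S$ can be approximated arbitrarily well. In Theorem \ref{ThmA} we show that
\begin{equation}
\max\Bigl\{l,\ \log_{p}\frac{k-1}{3}\Bigr\}\leq L(S)\leq4l+\Bigl\lceil\Bigl(1+\frac{C}{\sqrt{\ln\ln k}}\Bigr)\log_{p}k\Bigr\rceil \label{Main1}
\end{equation}
for every $S$, with an absolute constant $C$. Hence $L(S)\sim\log_{p}k$ whenever $k$ grows faster than every power of $n$. In Theorem \ref{ThmB} we treat the set $\cX$ of all inputs and show that, for large $n$,
\begin{equation}
L_{0}\leq L(\cX)\leq L_{0}+1,\qquad L_{0}=\lceil\log_{p}(2^{n}-2n-1)\rceil. \label{Main2}
\end{equation}
At depth $L_{0}+1$ every strictly positive distribution is represented exactly.

The argument of \cite{ZG} adapts a theorem of Le Roux and Bengio \cite{LB}, by which an ordinary restricted Boltzmann machine (RBM) with $k+1$ hidden units approximates every distribution on $k$ points. For arbitrary distributions, Mont\'{u}far and Ay \cite{MA} lowered the number of hidden units to $2^{n-1}-1$, and Mont\'{u}far and Rauh \cite{MR} lowered it to $O(2^{n}\ln n/n)$. At least $2^{n}/(n+1)-1$ are needed, see \cite{Mo}. Thus any argument that spends one level on each hidden unit of a universal RBM gives exponential depth.

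Moreover, all these constructions choose a separate weight vector for each hidden unit. This freedom is not available here, since the weight vectors of a $p$-adic DBN are, at every depth, the $n$ cyclic shifts of one vector. The same fact affects the proof given in \cite{ZG}, see Remark \ref{RemGap}. We therefore take only the definitions from that work.

Our starting point is that, if the shifts of the weight vector are orthogonal, the squares of the signals received by the hidden units add up to a linear function of the binary input. The visible biases cancel this function, and the target distribution is encoded in small displacements of tangent lines to parabolas. Several of our tools are borrowed. The piecewise linear limit of an RBM is the tropical model of Cueto, Morton and Sturmfels \cite{CMS}. Smirnov \cite{Sm} recently used Brouwer's theorem to pass from approximate to exact representation in sigmoid belief networks. Solving equations by peeling is standard in hashing \cite{MWHC}, and union bounds over linearly independent tuples are standard for random linear codes \cite{ZP}. The weight vector of Section \ref{SecFull} belongs to a known family of sequences with perfect autocorrelation, see \cite{Hu}, \cite{PC}.

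Section \ref{SecBasic} fixes the notation. Section \ref{SecModel} contains the lower bound and a criterion for approximation. Sections \ref{SecSparse} and \ref{SecFull}, which are independent of each other, prove (\ref{Main1}) and (\ref{Main2}). Section \ref{SecDisc} compares the results with related work and lists open problems.

\section{\label{SecBasic}Basic facts on the trees $G_{l}$}

\subsection{Inputs and shifts}

We fix a prime $p$ and an integer $l\geq1$, and set $n=p^{l}$. The group $G_{l}$ is identified with $\Z/n\Z$. For $L\geq l$, reduction modulo $n$ sends a leaf of $G_{L}$ to its ancestor in $G_{l}$. Each fiber of this map has $M=p^{L-l}$ elements.

The set of inputs is $\cX=\{0,1\}^{G_{l}}$, and $|x|=\sum_{i}x_{i}$. The shift $\tau$ is given by $(\tau x)_{i}=x_{i+1}$. To a vector $u\in\R^{G_{l}}$, called a \textit{filter}, we attach the linear forms
\[
z_{r}(x)=\langle u,\tau^{r}x\rangle=\sum_{i\in G_{l}}u_{i}x_{i+r},\qquad r\in G_{l}.
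\]
We refer to $r$ as a \textit{direction}. We write $1_{A}$ for the characteristic function of $A$, and $\one$ for the all-ones vector.

\subsection{The Fourier transform}

For $\xi^{n}=1$ we set $\widehat{d}(\xi)=\sum_{i}d_{i}\xi^{i}$. For real vectors $u,d$,
\begin{equation}
\langle u,d\rangle=\frac{1}{n}\sum_{\xi}\overline{\widehat{u}(\xi)}\,\widehat{d}(\xi),\qquad\sum_{r\in G_{l}}\langle u,\tau^{r}d\rangle^{2}=\frac{1}{n}\sum_{\xi}|\widehat{u}(\xi)|^{2}|\widehat{d}(\xi)|^{2}. \label{Parseval}
\end{equation}
If $d$ has integer entries, then $\widehat{d}(\xi)$ is an algebraic integer, and $\sigma(\widehat{d}(\xi))=\widehat{d}(\sigma\xi)$ for every $\sigma$ in the Galois group $\Gamma$ of the $n$-th cyclotomic field.

\begin{notation}
For $p=2$, four inputs need separate care. In this case $\iota$ is the characteristic function of the odd residues, $\Pi=\{0,\iota,\one-\iota,\one\}$, and
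\[
\Lambda f=f(0)+f(\one)-f(\iota)-f(\one-\iota).
\]
For odd $p$ we set $\iota=0$, $\Pi=\emptyset$ and $\Lambda=0$.
\end{notation}

\section{\label{SecModel}The $p$-adic DBNs and their marginal distributions}

\subsection{The model}

The network of depth $L\geq l$ with parameters $\bth=(w,a,b)\in(\R^{G_{L}})^{3}$ has the energy
\[
E_{L}(v,h;\bth)=-\sum_{i,j\in G_{L}}w_{i}v_{i+j}h_{j}-\sum_{j\in G_{L}}a_{j}v_{j}-\sum_{j\in G_{L}}b_{j}h_{j},\qquad v,h\in\{0,1\}^{G_{L}}.
\]
An input $x$ determines the visible field $v(x)_{j}=x_{j\bmod n}$. In other words, $x$ and $v(x)$ are the same locally constant function on $\Z_{p}$. The marginal distribution of the network on $\cX$ is
\[
\bP_{L}(x;\bth)\propto\sum_{h}\exp(-E_{L}(v(x),h;\bth)).
\]
For a nonempty $S\subset\cX$, we denote by $L(S)$ the least $L\geq l$ such that
\[
\inf_{\bth}KL(\bQ\mid\bP_{L}(\cdot;\bth))=0
\]
for all distributions $\bQ$ supported in $S$. In \cite{ZG} some hidden units are frozen at $0$. This is the limit $b_{j}\rightarrow-\infty$, so allowing it does not change $L(S)$.

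\begin{lemma}
\label{LemModel}The distributions $\bP_{L}(\cdot;\bth)$ are exactly those proportional to
\begin{equation}
e^{\langle a^{\prime},x\rangle}\prod_{r\in G_{l}}\prod_{i=1}^{M}\bigl(1+e^{\langle u,\tau^{r}x\rangle+b_{r,i}}\bigr), \label{Marginal}
\end{equation}
with $a^{\prime},u\in\R^{G_{l}}$ and $b_{r,i}\in\R$.
\end{lemma}

\begin{proof}
Let $u$ and $a^{\prime}$ be the sums of $w$ and $a$ over the fibers of $G_{L}\rightarrow G_{l}$. Every pair $u,a^{\prime}$ arises in this way. We have $\sum_{i}w_{i}v(x)_{i+j}=\langle u,\tau^{j}x\rangle$ and $\sum_{j}a_{j}v(x)_{j}=\langle a^{\prime},x\rangle$. Summing over $h$ gives (\ref{Marginal}).
\end{proof}

\begin{remark}
\label{RemGap}In \cite[Lemma 1(iv)]{ZG}, a new hidden unit $j_{0}\equiv0\bmod n$ receives an arbitrary weight vector while the old units keep theirs. The computation above shows that the units $j_{0}$ and $0$ always have the same weight vector. The discrepancy comes from the proof of that lemma, where the new visible units are copies of the old ones in part (i) and are zero in part (iii). The subsequent arguments of \cite{ZG} apply to an ordinary RBM with one free hidden unit per level. For the convolutional network, universality itself needs another proof, which we give below.
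\end{remark}

The lower bounds come from the usual parameter count, cf. \cite{Mo}.

\begin{lemma}
\label{LemLower}If $L=L(S)$, then $3p^{L}\geq p^{L}+2n\geq\#S-1$.
\end{lemma}

\begin{proof}
By (\ref{Marginal}), the conditional distribution $\bP_{L}(\cdot\mid S)$ is a rational function of the exponentials of $p^{L}+2n$ parameters. These conditional distributions form a semialgebraic set of dimension at most $p^{L}+2n$, and its closure has the same dimension \cite[Section 2.8]{BCR}. Convergence in KL divergence implies pointwise convergence, so this closure is the whole simplex of distributions on $S$.
\end{proof}

\subsection{From zero temperature to finite parameters}

The next lemma reduces our task to a problem about convex piecewise linear functions with integer slopes.

\begin{lemma}
\label{LemCrit}Let $S\neq\emptyset$ satisfy $\Pi\subset S\subset\cX$, let $\eta>0$, and set
\[
\cB=\{f\in\R^{S};\ \|f\|_{\infty}\leq\eta,\ \Lambda f=0\}.
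\]
Fix a filter $u$, a real number $a$, nonempty sets $\cT_{r}\subset\Z$ of diameter at most $M$, and continuous functions $c_{r,t}:\cB\rightarrow\R$. Put
\[
\phi_{r}^{f}(z)=\max_{t\in\cT_{r}}\bigl(tz+c_{r,t}(f)\bigr),\qquad T^{f}(x)=\sum_{r\in G_{l}}\phi_{r}^{f}(z_{r}(x))-a|x|.
\]
Assume that, for every $f\in\cB$:

\noindent(a) $|T^{f}-f|\leq\eta/2$ on $S$, and $T^{f}\leq-\eta$ on $\cX\smallsetminus S$;

\noindent(b) if $p=2$, then $K:=\langle u,\one\rangle>0$, $\langle u,\iota\rangle\in\{0,K\}$, and $\phi_{0}^{f}$ is not affine on $[0,K]$.

\noindent Then, for every strictly positive distribution $\bQ$ on $S$ and every $\epsilon>0$, there is $\bth$ with $\bP_{L}(\cdot\mid S)=\bQ$ and $\bP_{L}(S)>1-\epsilon$. In particular, $L(S)\leq L$.
\end{lemma}

\begin{proof}
Let $t_{-},t_{+}$ be the extreme elements of $\cT_{r}$. Then
\begin{equation}
\phi_{r}^{f}(z)=t_{-}z+c_{r,t_{-}}+\sum_{t_{-}<i\leq t_{+}}(z-\beta_{r,i})_{+},\qquad\beta_{r,i}=\min_{t\geq i}\max_{t^{\prime}<i}\frac{c_{r,t^{\prime}}-c_{r,t}}{t-t^{\prime}}, \label{Knots}
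\end{equation}
where $t,t^{\prime}$ run over $\cT_{r}$. Indeed, $\beta_{r,i}$ is the point beyond which the slope is at least $i$. These knots depend continuously on $f$. By adding fixed knots to the right of all the arguments used below, we may assume that there are exactly $M$ for each $r$.

Let $T^{f,\alpha}$ be obtained from $T^{f}$ by replacing $u$ with $u+\alpha\one$. Let $T_{\lambda}^{f,\alpha}$ be obtained from $T^{f,\alpha}$ by replacing each $(y)_{+}$ in (\ref{Knots}) with $\lambda^{-1}\ln(1+e^{\lambda y})$. Then $|T_{\lambda}^{f,\alpha}-T^{f,\alpha}|\leq nM/\lambda$, and $\exp(\lambda T_{\lambda}^{f,\alpha})$ is proportional to a function of the form (\ref{Marginal}).

For odd $p$ we set $\alpha_{0}=0$. For $p=2$, hypothesis (b) gives $\{z_{r}(\iota),z_{r}(\one-\iota)\}=\{0,K\}$ for all $r$. Hence, with $s=\alpha n/2$,
\[
\Lambda T^{f,\alpha}=\sum_{r}\int_{0}^{s}\bigl((\phi_{r}^{f})^{\prime}(K+s+y)-(\phi_{r}^{f})^{\prime}(y)\bigr)dy.
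\]
In particular $\Lambda T^{f}=0$. By (b) and the compactness of $\cB$, for all small $s_{0}=\alpha_{0}n/2>0$ every $\phi_{0}^{f}$ has a knot in $(s_{0},K-2s_{0})$. By convexity, $\pm\Lambda T^{f,\pm\alpha_{0}}\geq s_{0}$. We also take $\alpha_{0}$ so small that $|T^{f,\alpha}-T^{f}|\leq\eta/20$ for $|\alpha|\leq\alpha_{0}$.

Set $U=T_{\lambda}^{f,\alpha}|_{S}-\lambda^{-1}\ln\bQ$. For large $\lambda$ we have $\|U-T^{f}|_{S}\|_{\infty}\leq\eta/10$ on $\cB\times[-\alpha_{0},\alpha_{0}]$, and, if $p=2$, also $\pm\Lambda U>0$ at $\alpha=\pm\alpha_{0}$. The projection $\operatorname{pr}g=g-(\Lambda g)1_{\{0\}}$ onto $\ker\Lambda$ has norm at most $5$ and fixes $T^{f}|_{S}$. Thus $\|f-\operatorname{pr}U\|_{\infty}\leq\eta$, and
\[
(f,\alpha)\longmapsto\bigl(f-\operatorname{pr}U,\ \max\{-\alpha_{0},\min\{\alpha_{0},\alpha-\Lambda U\}\}\bigr)
\]
maps $\cB\times[-\alpha_{0},\alpha_{0}]$ continuously into itself. By Brouwer's theorem it has a fixed point, at which $\operatorname{pr}U=0$. If $p=2$, the sign condition excludes $\alpha=\pm\alpha_{0}$, so $\Lambda U=0$ as well. In both cases $U=0$.

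At this point $\exp(\lambda T_{\lambda}^{f,\alpha})$ equals $\bQ$ on $S$ and, for large $\lambda$, is at most $e^{-\lambda\eta/2}$ elsewhere. This proves the first assertion. For an arbitrary $\bQ$ on $S$, apply it to a strictly positive $\bQ^{\prime}\geq(1-\epsilon)\bQ$ to get $KL(\bQ\mid\bP_{L})\leq-2\ln(1-\epsilon)$.
\end{proof}

\subsection{Tangent lines with integer slopes}

Let $\Phi:\R\rightarrow\R$ be a $C^{1}$ function whose second derivative is piecewise constant and bounded below by a positive number. For $t\in\Z$, define $\zeta_{t}$ by $\Phi^{\prime}(\zeta_{t})=t$. Given a bounded function $g$, we raise the tangent line at $\zeta_{t}$ by $g(\zeta_{t})$ and take the upper envelope:
\begin{equation}
\Phi^{g}(z)=\max_{t\in\Z}\bigl\{\Phi(\zeta_{t})+t(z-\zeta_{t})+g(\zeta_{t})\bigr\}. \label{Envelope}
\end{equation}
A slope $t$ attaining the maximum is called \textit{active} for $g$ at $z$.

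\begin{lemma}
\label{LemTan}(i) If $t$ and $t^{\prime}$ are active at $z$ for $g$ and $g^{\prime}$, respectively, then
\[
(g-g^{\prime})(\zeta_{t^{\prime}})\leq\Phi^{g}(z)-\Phi^{g^{\prime}}(z)\leq(g-g^{\prime})(\zeta_{t}).
\]

\noindent(ii) If $z<z^{\prime}$, every slope active for $g$ at $z$ is at most every slope active for $g$ at $z^{\prime}$.

\noindent(iii) The function $\Phi-\Phi^{0}$ is nonnegative and $1$-Lipschitz.

\noindent(iv) Assume that $\Phi^{\prime\prime}\geq\kappa>0$ on $[z-R,z+R]$ and that $\kappa R^{2}/2>1/(8\kappa)+2\|g\|_{\infty}$. Then $(\Phi-\Phi^{0})(z)\leq1/(8\kappa)$, and every $t$ active for $g$ at $z$ satisfies $|\zeta_{t}-z|<R$.
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow by comparing the two maximizing lines. The distance at $z$ from $\Phi$ down to its tangent of slope $t$ is
\[
D_{t}=\int_{z}^{\zeta_{t}}(s-z)\Phi^{\prime\prime}(s)ds\geq0.
\]
It increases as $t$ moves away from $\Phi^{\prime}(z)$. Hence the slopes active for $0$ are within $1$ of $\Phi^{\prime}(z)$, which gives (iii). In (iv) we have $R>1/(2\kappa)$. So the integer $t$ nearest to $\Phi^{\prime}(z)$ has $|\zeta_{t}-z|<R$ and $D_{t}\leq(t-\Phi^{\prime}(z))^{2}/(2\kappa)\leq1/(8\kappa)$. Any $t$ with $|\zeta_{t}-z|\geq R$ has $D_{t}\geq\kappa R^{2}/2$, and therefore is not active.
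\end{proof}

\section{\label{SecSparse}Logarithmically many levels suffice for every support}

In this section $S\subset\cX$ is nonempty and $\#S\leq k$, where $k$ is large. All asymptotic notation refers to $k\rightarrow\infty$ and is uniform in $p$, $l$ and $S$. We set
\[
m=\lfloor\sqrt{\ln\ln k}\rfloor,\qquad\gamma=(\ln k)^{-1/10},\qquad\delta=n^{-2}k^{-1-A/m},
\]
where $A\geq2$ is an absolute constant, chosen in Lemma \ref{LemCore}.

\subsection{A random filter}

Let $u$ be the random real filter with $\widehat{u}(\xi)=1$ for real $\xi$, and with $\widehat{u}(\xi)$ uniform on the unit circle for non-real $\xi$, independently for different conjugate pairs. By (\ref{Parseval}),
\begin{equation}
\sum_{r}z_{r}(x)^{2}=|x|\text{ on }\cX,\qquad\langle u,\one\rangle=1,\qquad\langle u,\iota\rangle=0. \label{Isometry}
\end{equation}
We say that $d\in\{0,\pm1\}^{G_{l}}$ is \textit{killed} if $|\langle u,d\rangle|\leq\delta$.

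Reduction modulo $3$ identifies $\{0,\pm1\}^{G_{l}}$ with $\F_{3}^{G_{l}}$, and spans will be taken in this space. For $\rho\geq1$, let $q$ be the largest divisor of $n$ with $q\leq12\rho$, and let $W_{\rho}\subset\F_{3}^{G_{l}}$ be the space of $q$-periodic vectors. Thus $\dim W_{\rho}\leq12\rho$ and $W_{\rho}\subset W_{\rho+1}$. A tuple $(e_{1},\ldots,e_{\rho})$ is \textit{free} if it is linearly independent modulo $W_{\rho}$. The empty tuple is free.

\begin{lemma}
\label{LemBall}(i) A vector $d\notin\{0,\pm\iota\}$ is killed with probability at most $\sqrt{n\delta}$.

\noindent(ii) The entries of a free $\rho$-tuple are all killed with probability at most $(2n\delta)^{\rho}$.
\end{lemma}

\begin{proof}
By (\ref{Parseval}), a conjugate pair contributes $\frac{2}{n}|\widehat{d}(\xi)|\cos\vartheta_{\xi}$ to $\langle u,d\rangle$, where the angles $\vartheta_{\xi}$ are independent and uniform.

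(i) If $\widehat{d}$ vanishes at all non-real $\xi$, then $d=d_{0}(\one-\iota)+d_{1}\iota$ and $\langle u,d\rangle=d_{0}=\pm1$, so $d$ is not killed. Otherwise, passing to a Galois conjugate, $|\widehat{d}(\xi)|\geq1$ for some non-real $\xi$. Given the other angles, $\cos\vartheta_{\xi}$ must lie in an interval of length $n\delta$. This has probability at most $\pi^{-1}\arccos(1-n\delta)\leq\sqrt{n\delta}$.

(ii) No nontrivial rational combination of the $e_{i}$ is $q$-periodic, as one sees by scaling its coefficients to coprime integers and reducing modulo $3$. Periodicity is defined by rational linear equations, so the same holds for complex combinations. Hence there is a set $B$ of $\rho$ roots with $\xi^{q}\neq1$ such that $\Delta=\det(\widehat{e}_{i}(\xi))_{i\leq\rho,\,\xi\in B}\neq0$.

For $s\in\mathbb{C}$ and $y\in\R^{\rho}$ put
\[
J(s)=\min\{1,|s|^{-1/2}\},\qquad J_{\xi}(y)=J\Bigl(\frac{2}{n}\sum_{i}y_{i}\widehat{e}_{i}(\xi)\Bigr).
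\]
The classical estimate for the Bessel function of order zero gives $|\mathbb{E}e^{is\cos\vartheta}|\leq J(s)$ for real $s$. So the characteristic function $\chi$ of $(\langle u,e_{i}\rangle)_{i}$ satisfies $|\chi|\leq\prod_{\xi^{q}\neq1}J_{\xi}^{1/2}$. Every $\xi$ in this product has order greater than $12\rho$, and thus has more than $6\rho$ conjugates. It therefore belongs to $\sigma B$ for at most one sixth of the $\sigma\in\Gamma$. Since $J\leq1$,
\[
|\chi|\leq\prod_{\sigma\in\Gamma}\Bigl(\prod_{\xi\in\sigma B}J_{\xi}^{3}\Bigr)^{1/\#\Gamma}.
\]
By multilinearity, we can replace each vector $(\widehat{e}_{i}(\xi))_{i}$, $\xi\in\sigma B$, by its real or its imaginary part so that the determinant has modulus at least $2^{-\rho}|\sigma\Delta|$. This does not decrease $J_{\xi}$. As $\int_{\R}J^{3}=6$, a linear change of variables gives
\[
\int_{\R^{\rho}}\prod_{\xi\in\sigma B}J_{\xi}^{3}\leq\frac{(6n)^{\rho}}{|\sigma\Delta|}.
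\]
Now $\prod_{\sigma}|\sigma\Delta|\geq1$, so H\"{o}lder's inequality yields $\int|\chi|\leq(6n)^{\rho}$. By Fourier inversion, $(\langle u,e_{i}\rangle)_{i}$ has a density bounded by $(6n/2\pi)^{\rho}\leq n^{\rho}$.
\end{proof}

\subsection{Inputs that resemble the support}

Let $X$ be the random set of $x\in\cX$ such that $z_{r}(x)$ is within $\delta$ of $z_{r}(S)$ for every $r$. It contains $S$. For $x\in X$ we choose points $s_{r}(x)\in S$ such that
\[
d_{r}(x):=\tau^{r}(x-s_{r}(x))
\]
is killed. Here and below, choices are made as functions of the finite set of killed vectors, so they are measurable.

We shall use the following observation several times. If $P\in\F_{3}[T]$ is nonzero, the equation $P(\tau)x=y$ is a linear recurrence. It thus has at most $3^{\deg P}$ solutions $x\in\F_{3}^{G_{l}}$.

\begin{lemma}
\label{LemList}With probability $1-o(1)$ we have $\#X\leq k^{2}$ and, for all $x\in X$ and $r\in G_{l}$, the vectors $d_{r}(x),\ldots,d_{r+m-1}(x)$ are linearly dependent modulo $W_{m}$.
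\end{lemma}

\begin{proof}
Let $\rho(x,r)$ be the least $\rho\geq0$ such that $(d_{r}(x),\ldots,d_{r+\rho}(x))$ is not free. Fix $r$ and $\rho$, and consider all $(x,s_{0},\ldots,s_{\rho})\in\cX\times S^{\rho+1}$ such that the tuple $(\tau^{r+i}(x-s_{i}))_{0\leq i\leq\rho}$ is not free, while its first $\rho$ entries form a free tuple. Each satisfies a nontrivial relation
\[
\sum_{i=0}^{\rho}c_{i}\tau^{r+i}(x-s_{i})=w\in W_{\rho+1}.
\]
Given the $s_{i}$, the $c_{i}$ and $w$, there are at most $3^{\rho}$ choices of $x$. So there are at most $(3^{14}k)^{\rho+1}$ such elements. By Lemma \ref{LemBall}(ii),
\[
\mathbb{E}\,\#\{x\in X;\ \rho(x,r)=\rho\}\leq3^{14}k\,\varepsilon^{\rho},\qquad\varepsilon=2\cdot3^{14}k^{-A/m}/n=o(1).
\]
Summing over $\rho$ gives $\mathbb{E}\,\#X=O(k)$, and Markov's inequality gives the first claim. The probability that $\rho(x,r)\geq m$ for some $x,r$ is $O(nk\varepsilon^{m})\leq k^{1-A+o(1)}$, which gives the second.
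\end{proof}

Call a nonzero $d\in\{0,\pm1\}^{G_{l}}$ \textit{rich} if there is a nonempty $Y\subset\cX$ with $\#Y\leq k^{2}$ such that
\begin{equation}
\#\{(y,r)\in Y\times G_{l};\ y+\tau^{-r}d\in Y\}\geq\gamma n\,\#Y, \label{Rich}
\end{equation}
where the addition takes place in $\Z^{G_{l}}$. This notion does not involve $u$, and $d$ is rich if and only if $-d$ is.

\begin{lemma}
\label{LemRich}There are at most $k^{o(1)}$ rich vectors. With probability $1-o(1)$, no rich vector other than $\pm\iota$ is killed.
\end{lemma}

\begin{proof}
Let $d$ and $Y$ satisfy (\ref{Rich}), and let $\nu$ be the least period of $d$. We first bound $\nu$. If $\nu>1$, the minimal polynomial of $\tau$ on $d$ over $\mathbb{Q}$ divides $T^{\nu}-1$ but not $T^{\nu/p}-1$. It is then divisible by the $\nu$-th cyclotomic polynomial. In all cases its degree $D$ is at least $\nu/2$, and any $D$ consecutive shifts of $d$ are linearly independent over $\R$.

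Complete $D$ consecutive shifts to a basis, and let $y_{1},\ldots,y_{n}$ be the coordinates in this basis of a uniform point $y\in Y$. As in the proof of Han's inequality, the chain rule for the entropy gives
\[
\sum_{i\leq D}H(y_{i}\mid y_{j},\ j\neq i)\leq H(y)\leq2\log_{2}k.
\]
The term belonging to the shift $\tau^{-r}d$ is at least $\Pr(y+\tau^{-r}d\in Y)$, because a line containing two points of $Y$ carries at least one bit. Averaging over the $n$ blocks of consecutive shifts gives $\gamma D\leq2\log_{2}k$. Hence $\nu\leq\nu_{0}:=4\gamma^{-1}\log_{2}k$.

We now restrict all vectors to their first $\nu$ coordinates and use the Fourier transform on $\Z/\nu\Z$. Put $b=\nu^{2/3}$, and let $d^{\prime}$ be the orthogonal projection of $d$ onto the frequencies where $|\widehat{d}|\leq b$. If $y^{\prime}=y+\tau^{-r}d$, then $\|d^{\prime}\|_{2}^{2}=\langle y^{\prime}-y,\tau^{-r}d^{\prime}\rangle$. By (\ref{Parseval}), for each $y\in Y$ the mean of $\langle y,\tau^{-r}d^{\prime}\rangle^{2}$ over $r$ is at most $b^{2}$. Summing over the pairs in (\ref{Rich}),
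\[
\gamma n\,\#Y\,\|d^{\prime}\|_{2}^{2}\leq2\sum_{y\in Y}\sum_{r\in G_{l}}|\langle y,\tau^{-r}d^{\prime}\rangle|\leq2bn\,\#Y.
\]
Thus $\|d^{\prime}\|_{2}^{2}\leq2b/\gamma$.

Since $\sum|\widehat{d}|^{2}\leq\nu^{2}$, at most $b$ frequencies have $|\widehat{d}|>b$. Record these frequencies, together with the integer parts of the real and imaginary parts of their coefficients. There are at most $(2\nu+1)^{3b}$ records. Two rich vectors with the same record are at squared distance at most $2b/\nu+8b/\gamma\leq10b/\gamma$, so they differ in at most $10b/\gamma$ of the $\nu$ coordinates. The number of rich vectors is therefore at most
\[
\nu_{0}(2\nu_{0}+1)^{13\nu_{0}^{2/3}/\gamma}=\exp\bigl(O((\ln k)^{5/6}\ln\ln k)\bigr)=k^{o(1)}.
\]
The second claim follows from Lemma \ref{LemBall}(i), since $\sqrt{n\delta}\leq k^{-1/2}$.
\end{proof}

\subsection{The key lemma}

We say that $y,y^{\prime}\in X$ \textit{collide} in the direction $r$ if their \textit{label} $\tau^{r}(y^{\prime}-y)$ is killed and does not belong to $\{0,\pm\iota\}$. A \textit{core} is a nonempty set $Y\subset X$ such that, for each $y\in Y$, there are more than $n/8$ directions in which $y$ collides with some point of $Y$.

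\begin{lemma}
\label{LemCore}There are absolute constants $A$ and $k_{0}$ such that, for $k\geq k_{0}$, some realization of $u$ has no core.
\end{lemma}

\begin{proof}
Let $\mathcal{E}$ be the event that the conclusions of Lemmas \ref{LemList} and \ref{LemRich} hold and that a core exists. It suffices to show that $\Pr(\mathcal{E})=o(1)$. For $u\in\mathcal{E}$, fix a core $Y$. For each $y\in Y$ and each direction in which $y$ collides within $Y$, fix one point of $Y$ with which it collides. We shall extract from $Y$ a killed free tuple having a short description.

\textit{Step 1: walks in the core leave every small subspace.} Put $\ell=\lceil90\ln k/\ln\ln k\rceil$. A starting point $y\in Y$ and a word $(r_{1},\ldots,r_{\ell})\in G_{l}^{\ell}$ define a walk, whose $i$-th step goes to the fixed point colliding with the current one in the direction $r_{i}$. The walk stops if there is no such point. Since $Y$ is a core, at least $(n/8)^{\ell}$ words give a complete walk. Let $V\subset\F_{3}^{G_{l}}$ be a subspace with $\dim V\leq26m$. We claim that at most $\frac{1}{2}(n/8)^{\ell}$ complete walks have all their labels in $V$.

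Define an \textit{arrow} from $y\in Y$ to $y^{\prime}\in Y$ to be a pair $(r,d)$ with $y^{\prime}=y+\tau^{-r}d$, where $d\in V$ is nonzero and not rich. Arrows can be reversed, and at most $n\#V$ of them leave each point. Because the $d$ are not rich, every nonempty $Y^{\prime}\subset Y$ has a point with at most $\gamma n\#V$ arrows into $Y^{\prime}$. We can therefore order $Y$ so that at most $\gamma n\#V$ arrows lead from each point to later ones.

The labels of collisions are not rich, so distinct words whose walks have all labels in $V$ give distinct paths of $\ell$ arrows. For every such path, either the path or its reverse moves to a later point at least $\ell/2$ times. The number of paths is thus at most
\[
2k^{2}\,2^{\ell}\gamma^{\ell/2}(n\#V)^{\ell}=2k^{2}(16\sqrt{\gamma}\,\#V)^{\ell}(n/8)^{\ell}.
\]
For large $k$ we have $16\sqrt{\gamma}\,3^{26m}\leq(\ln k)^{-1/30}$, and the $\ell$-th power of this number is at most $k^{-3}$. This proves the claim. Consequently, from any starting point, a uniform random word produces a label outside $V$ with probability at least $8^{-\ell}/2$.

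\textit{Step 2: extraction of a free tuple.} Draw $m$ uniform words, independently of each other and of $u$. We maintain a point $y\in Y$ and a list of killed vectors that is independent modulo $W_{2m}$. We write $V$ for the span of $W_{2m}$ and the current list.

Start at any $y\in Y$. Let $j\geq0$ be the least index such that
\begin{equation}
d_{j}(y)\in W_{2m}+\operatorname{span}\{d_{0}(y),\ldots,d_{j-1}(y)\}, \label{Rel0}
\end{equation}
and take $d_{0}(y),\ldots,d_{j-1}(y)$ as the list. By Lemma \ref{LemList}, $j<m$.

While the list has fewer than $m$ entries, perform the following round. Walk from $y$ along the next unused word until the first label outside $V$ appears. If none appears, the procedure fails. Otherwise, say that this step goes from $y^{\prime}$ to $y^{\prime\prime}$ in the direction $r$, with label $d=\tau^{r}(y^{\prime\prime}-y^{\prime})$. Let $j\geq1$ be the least index such that
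\begin{equation}
d_{r+j}(y^{\prime\prime})\in V+\operatorname{span}\{d,d_{r+1}(y^{\prime\prime}),\ldots,d_{r+j-1}(y^{\prime\prime})\}. \label{Rel1}
\end{equation}
By Lemma \ref{LemList}, $j\leq m$. Append the $j$ vectors in braces to the list, and replace $y$ by $y^{\prime\prime}$.

There are at most $m$ rounds, and $\dim V\leq26m$ throughout. By Step 1, for every $u\in\mathcal{E}$ the procedure succeeds with probability at least $(8^{-\ell}/2)^{m}$, which exceeds $1/k$ for large $k$. Its output has length $\rho$ with $m\leq\rho<2m$, and is free because $W_{\rho}\subset W_{2m}$.

\textit{Step 3: counting the outputs.} Fix the words. We describe a successful run by data from which its output can be recovered without knowing $u$.

The start is described by $j$, the points $s_{0}(y),\ldots,s_{j}(y)$, the coefficients and the element of $W_{2m}$ in (\ref{Rel0}), and one of the at most $3^{j}$ solutions $y$ of that relation. For given $j$ there are at most $k^{j+1}e^{O(m)}$ possibilities.

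For a round, we first give the position of the first label outside $V$ and the labels preceding it. There are at most $\ell(\#V)^{\ell}$ possibilities, and they determine $y^{\prime}$ and $r$. We then give $j$, the points $s_{r+1}(y^{\prime\prime}),\ldots,s_{r+j}(y^{\prime\prime})$, and the coefficients and the element of $V$ in (\ref{Rel1}). That relation now prescribes $P(\tau)y^{\prime\prime}$ for a monic polynomial $P$ of degree $j$, which leaves at most $3^{j}$ choices for $y^{\prime\prime}$. A round that adds $j$ vectors thus has at most $k^{j}e^{O(m\ell)}$ descriptions.

It follows that the outputs of length $\rho$ lie in a family of at most $k^{\rho+1}e^{O(m^{2}\ell)}$ free tuples, which depends on the words but not on $u$. Since $m^{2}\ell=O(\ln k)$, this number is at most $k^{\rho+C_{1}}$, where $C_{1}>0$ is an absolute constant independent of $A$. By Fubini's theorem and Lemma \ref{LemBall}(ii),
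\[
\frac{1}{k}\Pr(\mathcal{E})\leq\sum_{\rho\geq m}k^{\rho+C_{1}}(2n\delta)^{\rho}\leq2^{m+1}k^{C_{1}-A}.
\]
The choice $A=C_{1}+2$ completes the proof.
\end{proof}

\subsection{The depth required by a support of size $k$}

\begin{theorem}
\label{ThmA}There is an absolute constant $C$ with the following property. Let $p$ be a prime, let $n=p^{l}$ with $l\geq1$, and let $S\subset\{0,1\}^{n}$ have $k\geq3$ elements. If
\[
p^{L}\geq n^{4}\,k^{1+C/\sqrt{\ln\ln k}},
\]
then every distribution supported in $S$ is approximated arbitrarily well, in KL divergence, by $p$-adic DBNs of depth $L$. This conclusion fails if $3p^{L}<k-1$. In particular, (\ref{Main1}) holds.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{LemLower}. For the upper bound, we show that $p^{L}\geq36n^{4}k^{1+A/m}$ suffices whenever $\Pi\subset S$, $\#S\leq k$ and $k\geq k_{0}$. The theorem follows by applying this to $S\cup\Pi$ and $\max\{k+4,k_{0}\}$, and taking $C$ large.

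Take $u$ from Lemma \ref{LemCore}, and set
\[
\kappa=9\sqrt{n}/\delta,\qquad\eta=1/(8\kappa),\qquad\Phi(z)=\kappa z^{2}/2,
\]
so that $\zeta_{t}=t/\kappa$. We verify the hypotheses of Lemma \ref{LemCrit} with $a=\kappa/2$. Extend each $f\in\cB$ to $X$ by the value $-\eta$.

\textit{Step 1: twins.} If $p=2$, we split the directions into the two parity classes $I$. If $p$ is odd, there is a single class $I=G_{l}$. Two inputs are $I$\textit{-twins} if their difference is $\pm1_{G_{l}\smallsetminus I}$. Twins have the same $z_{r}$ for all $r\in I$, by (\ref{Isometry}). For odd $p$ they are equal.

We write $f=\sum_{I}f_{I}$, linearly in $f$, so that $\|f_{I}\|_{\infty}\leq2\eta$ and $f_{I}$ agrees on $I$-twins. Only $p=2$ needs an argument. The set $\Pi$ is closed under taking twins. On it we use the identity
\begin{equation}
f(x)=f(x_{0}(\one-\iota))+\bigl(f(x_{1}\iota)-f(0)\bigr), \label{SplitPi}
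\end{equation}
which expresses $\Lambda f=0$. The first summand goes to the even class and the second to the odd class. A point outside $\Pi$ has a twin for at most one class. If it has one, we assign the whole value $f(x)$ to the other class. If it has none, we assign $f(x)$ to the even class.

\textit{Step 2: peeling.} Fix $I$, and keep only one point from each pair of $I$-twins in $X$. Since there is no core, the remaining points can be enumerated as $x^{1},x^{2},\ldots$ so that each $x^{i}$ collides with earlier points in at most $n/8\leq\#I/4$ directions. Let $I_{i}$ be the set of the other directions in $I$. Then $\#I_{i}\geq\frac{3}{4}\#I$ and
\begin{equation}
|z_{r}(x^{i})-z_{r}(x^{i^{\prime}})|>\delta\qquad\text{for }r\in I_{i},\ i^{\prime}<i. \label{Private}
\end{equation}
Given numbers $c_{i}$ with $|c_{i}|\leq1/\kappa$, we define $g_{r}$ for $r\in I$ as follows. It equals $c_{i}$ on the interval of radius $\delta/3$ about $z_{r}(x^{i})$ whenever $r\in I_{i}$, and it vanishes elsewhere. These intervals are disjoint by (\ref{Private}).

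Put $\psi_{r}=\Phi^{g_{r}}-\Phi$. Lemma \ref{LemTan}(iv) applies at every $z$ with $R=3/\kappa\leq\delta/3$. Hence $|\psi_{r}|\leq9/(8\kappa)$, and $\psi_{r}(z)$ depends only on the values of $g_{r}$ within $\delta/3$ of $z$. By (\ref{Private}), $\psi_{r}(z_{r}(x^{i}))$ depends only on $c_{1},\ldots,c_{i-1}$ if $r\notin I_{i}$, and it equals $c_{i}-(\Phi-\Phi^{0})(z_{r}(x^{i}))$ if $r\in I_{i}$. We can therefore solve the equations
\[
\sum_{r\in I}\psi_{r}(z_{r}(x^{i}))=f_{I}(x^{i})
\]
successively for $c_{1},c_{2},\ldots$, continuously in $f$. The bound $|c_{i}|\leq1/\kappa$ is preserved, because
\[
\#I_{i}\,|c_{i}|\leq2\eta+\frac{\#I}{8\kappa}+\frac{\#I}{4\kappa}\leq\frac{3\,\#I}{4\kappa}.
\]
The equations also hold at the discarded twins. Adding over $I$ and using (\ref{Isometry}),
\begin{equation}
\sum_{r}\Phi^{g_{r}}(z_{r}(x))-\frac{\kappa}{2}|x|=f(x)\qquad\text{for }x\in X. \label{Interp}
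\end{equation}

\textit{Step 3: removal of the other inputs.} Let $\cT_{r}$ consist of the $t$ such that $t/\kappa$ is within $\delta/2$ of $z_{r}(S)$. Let $\phi_{r}^{f}$ be the maximum (\ref{Envelope}) for $g_{r}$, restricted to $t\in\cT_{r}$. The slopes active at points of $z_{r}(S)$ are retained, and no value increases. So (\ref{Interp}) gives $T^{f}=f$ on $S$ and $T^{f}\leq-\eta$ on $X\smallsetminus S$. If $x\notin X$, then in some direction $z_{r}(x)$ is farther than $\delta/2$ from every retained $\zeta_{t}$. Hence
\[
T^{f}(x)\leq\frac{n}{\kappa}-\frac{\kappa\delta^{2}}{8}=\frac{n}{\kappa}-\frac{81n}{8\kappa}\leq-\eta.
\]
This proves (a). For $p=2$ we have $K=1$ and $0,1\in z_{0}(S)$. No slope is active at both $0$ and $1$, which proves (b). Finally $|z_{r}|\leq\sqrt{n}$ on $\cX$, so $\cT_{r}$ has diameter at most $4\kappa\sqrt{n}=36n^{3}k^{1+A/m}\leq M$.
\end{proof}

\section{\label{SecFull}The universal depth is determined up to one level}

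For $S=\cX$ we use an explicit filter, and we make each direction responsible for only a fraction $O(1/n)$ of the inputs. In this section $n$ is larger than a suitable absolute constant.

\subsection{An arithmetic filter}

Let $K=2^{n}-1$, and let $N_{r}=\sum_{i=0}^{n-1}2^{n-1-i}x_{r+i}$ be the integer whose binary digits are those of $\tau^{r}x$. We take
\[
u_{0}=2-2^{n-1},\qquad u_{i}=3\cdot2^{n-1-i}\quad(1\leq i<n).
\]
Then $z_{r}=3N_{r}-2Kx_{r}\in[-K/2,3K/2]$. From $N_{r+1}=2N_{r}-Kx_{r}$ we obtain $z_{r}^{2}=3N_{r+1}^{2}-3N_{r}^{2}+K^{2}x_{r}$, and thus
\begin{equation}
\sum_{r}z_{r}(x)^{2}=K^{2}|x|,\qquad z_{r+1}(x)\equiv2z_{r}(x)\bmod K. \label{Doubling}
\end{equation}

Set $(\omega,\mu)=(1,1)$ for odd $p$, and $(\omega,\mu)=(3,2)$ for $p=2$. Since $3$ divides $K$ exactly when $n$ is even, the $z_{r}$ take values in $\omega\Z$. Put $j=\lceil\sqrt{n}\rceil$ and $B=\lfloor(n-3j)/\mu\rfloor$. Choose disjoint blocks $R_{1},\ldots,R_{B}\subset[j,n-2j]$, each made of $\mu$ consecutive integers. Partition the circle $\R/K\Z$ into arcs $A_{1},\ldots,A_{B}$ of equal length.

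For $r\in R_{b}$, we call $z\in\omega\Z$ $r$\textit{-marked} if $2^{n-r}z\in A_{b}$ modulo $K$. Directions outside the blocks have no marked points. By (\ref{Doubling}), for $r\in R_{b}$ the value $z_{r}(x)$ is $r$-marked if and only if $z_{0}(x)\in A_{b}$ modulo $K$.

\begin{lemma}
\label{LemSplit}Every $f:\cX\rightarrow\R$ with $\Lambda f=0$ can be written as $f(x)=\sum_{r}f_{r}(z_{r}(x))$, where $f_{r}:\omega\Z\rightarrow\R$ depends linearly on $f$, vanishes outside the $r$-marked points, and satisfies $\|f_{r}\|_{\infty}\leq2\|f\|_{\infty}$.
\end{lemma}

\begin{proof}
For odd $p$, the residue of $z_{r}$ modulo $3$ determines $x_{r}$, so $z_{r}$ is injective. We set $f_{r}(z_{r}(x))=f(x)$ whenever $z_{r}(x)$ is $r$-marked, and $f_{r}=0$ elsewhere.

For $p=2$, partition $\cX$ according to $z_{r}\bmod K$. By (\ref{Doubling}) this partition does not depend on $r$. Each class is marked in exactly one block $\{r,r+1\}$, and we can treat the classes separately. The zero class is $\Pi$. On it $z_{r}=Kx_{r+1}$ and $z_{r+1}=Kx_{r}$, so (\ref{SplitPi}) is the required decomposition.

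Any other class has three points, whose values $N_{r}$ differ by multiples of $K/3$, with one in each open third of $[0,K]$. The two outer points have the same $z_{r}$, and the middle point has a different one. Since $N_{r+1}\equiv2N_{r}\bmod K$, the middle point $x$ for $r$ differs from the middle point $x^{\prime}$ for $r+1$. Let $x^{\prime\prime}$ be the third point. We set
\begin{align*}
f_{r}(z_{r}(x))&=f(x), & f_{r}(z_{r}(x^{\prime\prime}))&=f(x^{\prime\prime}),\\
f_{r+1}(z_{r+1}(x^{\prime}))&=f(x^{\prime})-f(x^{\prime\prime}), & f_{r+1}(z_{r+1}(x^{\prime\prime}))&=0.
\end{align*}
The sum $f_{r}(z_{r})+f_{r+1}(z_{r+1})$ then agrees with $f$ at all three points.
\end{proof}

\subsection{Concentrating the curvature}

The number of hidden units used in a direction is the total increase of the slope. We now bend the parabolas in (\ref{Doubling}) so that almost all of this increase takes place near the marked points. Put $\kappa=5/(4\omega)$ and $P=2^{-j}K$.

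\begin{lemma}
\label{LemBend}There are a number $c=(1+o(1))\kappa\mu/n$, as $n\rightarrow\infty$, and $C^{1}$ functions $\Phi_{r}$ with piecewise constant second derivatives, such that:

\noindent(i) $n^{-2}\leq\Phi_{r}^{\prime\prime}\leq2$, and $\Phi_{r}^{\prime\prime}\geq\kappa$ within distance $2\omega$ of every $r$-marked point;

\noindent(ii) $cP\in\Z$, and $\Phi_{r}(z)-cz^{2}/2$ has period $P$;

\noindent(iii) $\sum_{r}\Phi_{r}(z_{r}(x))=cK^{2}|x|/2$ for all $x\in\cX$.
\end{lemma}

\begin{proof}
Let $A_{b}^{+}$ be the arc $A_{b}$ enlarged by $K/n^{2}$ at both ends. Its length is $\varrho K$, where $\varrho=1/B+2/n^{2}$. For $r\in R_{b}$, let $\Psi_{r}$ be a $K$-periodic $C^{1}$ function with $\Psi_{r}^{\prime\prime}=\kappa(1_{A_{b}^{+}}-\varrho)$. It exists because the right-hand side has mean zero. For the other $r\in\{0,\ldots,n-1\}$, put $\Psi_{r}=0$. Since $P\geq n^{2}$, we can choose $c\in[\kappa\varrho+n^{-2},\kappa\varrho+2n^{-2}]$ with $cP\in\Z$. Define
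\begin{align*}
\Phi_{r}(z)&=\frac{c}{2}z^{2}+4^{r-n}\Psi_{r}(2^{n-r}z)\qquad\text{for }r\neq n-j,\\
\Phi_{n-j}(z)&=\frac{c}{2}z^{2}-\sum_{r\leq n-2j}4^{r-n}\Psi_{r}(2^{j}z).
\end{align*}
Part (ii) is immediate. By (\ref{Doubling}), both $2^{n-r}z_{r}(x)$ and $2^{j}z_{n-j}(x)$ are congruent to $z_{0}(x)$ modulo $K$. The terms containing $\Psi_{r}$ therefore cancel in the sum, and (iii) follows.

For $r\in R_{b}$ we have $\Phi_{r}^{\prime\prime}(z)=c-\kappa\varrho+\kappa1_{A_{b}^{+}}(2^{n-r}z)$. This gives (i), because $2\omega\cdot2^{n-r}\leq6\cdot2^{n-j}\leq K/n^{2}$. For $r=n-j$ we use $|\Phi_{n-j}^{\prime\prime}-c|\leq2\kappa4^{-j}\leq\kappa\varrho$. In the remaining directions $\Phi_{r}^{\prime\prime}=c$.
\end{proof}

\subsection{Exact representation}

\begin{theorem}
\label{ThmB}Let $C_{2}=7/4$, and let $C_{p}=11/4$ for odd $p$. There is an absolute constant $n_{0}$ such that, if $n=p^{l}\geq n_{0}$ and
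\[
p^{L}\geq C_{p}2^{n},
\]
then every strictly positive distribution on $\{0,1\}^{n}$ equals $\bP_{L}(\cdot;\bth)$ for some $\bth$, and every distribution is approximated arbitrarily well in KL divergence. Consequently (\ref{Main2}) holds. For $p=2$, $L(\cX)\in\{n,n+1\}$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{LemCrit} with $S=\cX$, $\eta=1/100$ and $a=cK^{2}/2$. For $f\in\cB$, take the $f_{r}$ from Lemma \ref{LemSplit}, and extend them to $\R$ as constants on the intervals $[z-\omega/2,z+\omega/2)$, $z\in\omega\Z$.

\textit{Step 1: the marked values can be prescribed.} We claim that
\begin{equation}
\Phi_{r}^{f_{r}}(z)=\Phi_{r}^{0}(z)+f_{r}(z)\qquad\text{for all }z\in\omega\Z. \label{Bumps}
\end{equation}
By Lemma \ref{LemTan}(i), it suffices to show that $f_{r}(\zeta_{t})=f_{r}(z)$ whenever $t$ is active at $z$ for $0$ or for $f_{r}$. Let $z^{\prime}$ be an $r$-marked point. Lemma \ref{LemTan}(iv) applies at $z^{\prime}$ and at $z^{\prime}\pm\omega$ with $R=\omega/2$, since $5\omega/32>\omega/10+4\eta$. Thus the slopes active at $z^{\prime}$ have $|\zeta_{t}-z^{\prime}|<\omega/2$, and those active at $z^{\prime}\pm\omega$ have $\pm(\zeta_{t}-z^{\prime})>\omega/2$. By Lemma \ref{LemTan}(ii), the slopes active at any $z\in\omega\Z\smallsetminus\{z^{\prime}\}$ have $|\zeta_{t}-z^{\prime}|>\omega/2$. This holds for every marked $z^{\prime}$, and (\ref{Bumps}) follows.

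\textit{Step 2: the rounding errors cancel.} Let $e_{r}=\Phi_{r}-\Phi_{r}^{0}$. For $\|g\|_{\infty}\leq n^{2}/4$, Lemma \ref{LemTan}(iv) applies at every point with curvature $n^{-2}$ and $R=2n^{2}$. In particular $0\leq e_{r}\leq n^{2}/8$. Also $e_{r}$ is $1$-Lipschitz. By Lemma \ref{LemBend}(ii), $\Phi_{r}(z+P)-\Phi_{r}(z)$ is affine with integer slope, so $e_{r}$ has period $P$.

We correct this error in the direction $r+j\in G_{l}$, where it varies slowly. Define
\[
\widetilde{e}_{r+j}(z)=e_{r}(2^{-j}z).
\]
This function is $2^{-j}$-Lipschitz. By (\ref{Doubling}), $2^{-j}z_{r+j}(x)-z_{r}(x)\in P\Z$, and hence
\begin{equation}
\widetilde{e}_{r+j}(z_{r+j}(x))=e_{r}(z_{r}(x)). \label{Transport}
\end{equation}
Put $g_{r}=f_{r}+\widetilde{e}_{r}$, so that $\|g_{r}\|_{\infty}\leq n^{2}/4$. The slopes active at $z$ for $g_{r}$ or for $f_{r}$ have $|\zeta_{t}-z|<2n^{2}$. By Lemma \ref{LemTan}(i) and (\ref{Bumps}),
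\[
\bigl|\Phi_{r}^{g_{r}}-(\Phi_{r}-e_{r}+f_{r}+\widetilde{e}_{r})\bigr|\leq2n^{2}2^{-j}\qquad\text{on }\omega\Z.
\]
We evaluate this at $z_{r}(x)$ and sum over $r$. By Lemma \ref{LemSplit}, Lemma \ref{LemBend}(iii) and (\ref{Transport}),
\begin{equation}
\Bigl|\sum_{r}\Phi_{r}^{g_{r}}(z_{r}(x))-a|x|-f(x)\Bigr|\leq2n^{3}2^{-j}\leq\frac{\eta}{2}. \label{Final}
\end{equation}

\textit{Step 3: counting the hidden units.} Let $\cT_{r}$ be the set of $t$ for which the point $\zeta_{t}$ attached to $\Phi_{r}$ lies in $[-K/2-2n^{2},3K/2+2n^{2}]$. Let $\phi_{r}^{f}$ be the maximum defining $\Phi_{r}^{g_{r}}$, restricted to $\cT_{r}$. It agrees with $\Phi_{r}^{g_{r}}$ on $[-K/2,3K/2]$, so (\ref{Final}) is hypothesis (a). For $p=2$ we have $\langle u,\one\rangle=\langle u,\iota\rangle=K>4n^{2}$. No slope is active at both $0$ and $K$, so (b) holds.

By Lemma \ref{LemBend}, the diameter of $\cT_{r}$ is at most
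\[
2cK+8n^{2}=(2\kappa\mu+o(1))\frac{2^{n}}{n}.
\]
Here $2\kappa\mu$ equals $5/2$ for odd $p$ and $5/3$ for $p=2$. In both cases it is less than $C_{p}$, so the diameter is at most $p^{L}/n=M$. Lemma \ref{LemCrit} now gives the assertions on representation and approximation.

Finally, $L(\cX)\geq L_{0}$ by Lemma \ref{LemLower}, and $p^{L_{0}+1}\geq p(2^{n}-2n-1)\geq C_{p}2^{n}$ for large $n$. For $p=2$ and large $n$, $L_{0}=n$.
\end{proof}

\section{\label{SecDisc}Discussion}

\subsection{Other ways of presenting the input}

One may also extend an input to $G_{L}$ by zero instead of copying it. The hidden unit $j$ then receives the signal $\sum_{i=0}^{n-1}w_{i-j}x_{i}$. An $n$-periodic kernel $w$ gives (\ref{Marginal}), so our upper bounds hold for this model too. The lower bound holds with $2p^{L}+n$ in place of $p^{L}+2n$.

This variant is closer to an ordinary RBM. The units $j$ divisible by $n$ see disjoint pieces of $w$, so switching off the others gives an arbitrary RBM with $M$ hidden units. For this variant, \cite{LB} directly yields the depth $l+\lceil\log_{p}(k+1)\rceil$, and \cite{MR} yields universality once $p^{L}$ is of order $2^{n}\ln n$. Theorem \ref{ThmB} removes the factor $\ln n$. By Lemma \ref{LemModel}, this embedding is not available when the input is copied.

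\subsection{Shared and fixed weights}

Universality is known for feedforward networks with circulant layers \cite{ANCA}, and for networks with random weights and trained biases \cite{Wi}. Those networks have signed or complex coefficients after the nonlinearity, and they use many unrelated weight vectors. In the logarithm of (\ref{Marginal}), every hidden unit has the coefficient $+1$ and only one filter occurs. For odd $p$, the filter in Theorem \ref{ThmB} is even a scalar multiple of a fixed integer vector, so only this scalar and the biases depend on the target.

\subsection{Open problems}

The upper bound in (\ref{Main1}) is smaller than $l+k$ as soon as $k$ exceeds both $4l$ and an absolute constant. For smaller supports we do not improve on $l+k$ in the model with copied inputs. In view of Remark \ref{RemGap}, we do not know whether that bound holds there.

\begin{problem}
Is $L(S)-l$ bounded by a function of $\#S$ alone? Is it at most $\log_{p}\#S+O(1)$?
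\end{problem}

\begin{problem}
Decide between the two values in (\ref{Main2}). For $p=2$, this asks whether a model with $2^{n}+2n$ effective parameters is dense in the simplex of dimension $2^{n}-1$.
\end{problem}

\section{Conclusions}

The depth that a $p$-adic DBN needs is governed by its number of parameters, although all its hidden units share one filter. For every support of superpolynomial size $k$, the minimal depth is asymptotic to $\log_{p}k$. For arbitrary distributions on sufficiently many bits, it exceeds the parameter-counting bound by at most one level. The proofs use a random choice and a fixed point theorem, and they do not provide a training algorithm.

\end{document}
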